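\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\FD}{\mathcal{F}_{\mathrm{DeepONet}}(\mathcal{B},\mathcal{T})}
\newcommand{\WW}{\mathcal{W}_{r,m+d_y}}
\newcommand{\NT}{N_{\mathcal{T}}}

\title{Complexity of DeepONet: a short proof of the lower bound\\ via one oscillating target function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of an operator learning model decides whether it can run on limited hardware. The deep operator network (DeepONet) pairs a branch net, which reads $m$ sensor values, with a trunk net, which reads a query point of dimension $d_y$. A theorem of Lee, Cho and Hwang states that accuracy $\epsilon$ on the unit ball of $C^r$ requires $\Omega(\epsilon^{-d_y/r})$ trunk parameters. Its proof converts the DeepONet into a single network and then invokes a general lower bound for networks. This study gives a direct argument that uses one explicit target, a geometric sum and Bessel's inequality. It yields $\Omega(\epsilon^{-2\min(m,d_y)/r})$ with no hypothesis on the activation or the branch net, which implies the theorem whenever $d_y\le 2m$. For $d_y>2m$ we show that the theorem holds only because its non-representability hypothesis cannot be met, and that it is false without this hypothesis. A second short argument recovers the original rate in all dimensions when the trunk parameters depend continuously on the target.
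\end{abstract}

\section{Introduction}
Operator learning approximates maps between function spaces, such as the map from the initial condition of a partial differential equation to its solution. A trained model is often queried at many locations. The cost of prediction then depends mainly on the network that receives the location.

In the DeepONet of \citet{lu2021} this network is the trunk net. \citet{lee2023} motivated their HyperDeepONet by a lower bound on its size, restated below as Theorem~\ref{thm:main}. They approximate the inner product and the branch net by neural networks, assemble the pieces into one network, and count its parameters inside two nested arguments by contradiction. The contradiction comes from a theorem of \citet{galanti2020}, which in turn rests on the construction of a continuous parameter selector and on the theory of nonlinear widths.

In this study we use the inner product instead of removing it. On a product grid, the values of a DeepONet form a matrix of low rank, while the values of a suitable oscillating target form a multiple of an orthogonal matrix. Two such matrices cannot be close. This leads to three contributions.
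\begin{itemize}
\item We give an elementary proof of Theorem~\ref{thm:main}, contained in Appendix~\ref{app:main} and using no cited result. For $d_y\le 2m$ it needs none of the hypotheses on the activation or the branch net, and for $d_y\le m$ it doubles the exponent (Theorem~\ref{thm:rank}).
\item We show that $d_y\le 2m$ is exactly the range in which the theorem has content. One of its hypotheses contradicts another. For every $d_y>2m$, the statement becomes false once that hypothesis is deleted (Theorem~\ref{thm:example}).
\item We prove the rate $\Omega(\epsilon^{-d_y/r})$ for all $m$ and $d_y$ under a hypothesis that can be met, namely a continuous choice of the trunk parameters (Theorem~\ref{thm:cont}).
\end{itemize}

\section{Related work}
\citet{lanthaler2022} bounded the error of DeepONet from below by the spectral tail of a covariance operator. \citet{zhao2026} treat DeepONet as a low-rank model and show that a flat spectrum forces an error floor. Our argument uses the same obstruction. \citet{mukherjee2024} obtained a different kind of bound, which relates the number of basis functions to the size of a noisy training set.

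Approximation by sums of products goes back to \citet{schmidt1907} and, for matrices, to \citet{eckart1936}. Its orders on smoothness classes were studied by \citet{temlyakov1989}, \citet{babayev1997} and \citet{griebel2014}. The rate in our Lemma~\ref{lem:rank} belongs to this classical theory, and we claim no novelty for it. We prove it with the spectral estimate familiar from the rigidity of Hadamard matrices \citep{lokam2001}, applied to the discrete Hartley matrix \citep{bracewell1983}. What we add is the observation that this estimate, with a count of the last trunk layer, replaces the whole reduction of \citet{lee2023}.

\citet{devore1989} used Borsuk's theorem to prove lower bounds for methods that select all their parameters continuously, and \citet{galanti2020} reduce their theorem to that setting. Theorem~\ref{thm:cont} adapts the argument of \citet{devore1989} so that only the trunk needs a continuous selection. \citet{maiorov1999} constructed an activation for which a network of fixed size is dense in the continuous functions. Theorem~\ref{thm:example} uses their idea.

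\section{Operator learning}
\subsection{Problem setting}
An input function $u$ is encoded by its sensor values $z=(u(x_1),\dots,u(x_m))\in[-1,1]^m$, and the output function is queried at $y\in[-1,1]^{d_y}$. As in \citet{lee2023}, the object to approximate is therefore a real function $\psi(z,y)$ on $[-1,1]^{m+d_y}$. Throughout, $m$, $d_y$ and $r$ are fixed positive integers, and
\[
k:=\min(m,d_y).
\]

\subsection{DeepONet and its rank}
A DeepONet with branch net $\beta:[-1,1]^m\to\R^p$, trunk net $\tau:[-1,1]^{d_y}\to\R^p$ and bias $\tau_0\in\R$ is the function
\begin{equation}\label{eq:don}
f(z,y)=\tau_0+\langle\beta(z),\tau(y)\rangle .
\end{equation}
We say that a function has \emph{rank at most $q$} if it is a sum of $q$ products $a(z)b(y)$. Thus $f$ has rank at most $p+1$.

Write the last layer of the trunk net as $\tau(y)=W\eta(y)+b$, where $\eta(y)\in\R^w$ is the output of the preceding layer and $W\in\R^{p\times w}$. Then
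\begin{equation}\label{eq:last}
f(z,y)=\bigl(\tau_0+\langle\beta(z),b\rangle\bigr)\cdot 1+\langle W^{\top}\beta(z),\eta(y)\rangle ,
\end{equation}
so $f$ also has rank at most $w+1$.

\section{Complexity of DeepONet}
\subsection{Notations and definitions}
We keep the setting of \citet{lee2023}. The target class and the approximation error are
\begin{gather*}
\mathcal{W}_{r,n}:=\Bigl\{\psi\in C^r([-1,1]^n):\ \|\psi\|_r^s:=\sum_{|\alpha|\le r}\|D^\alpha\psi\|_\infty\le 1\Bigr\},\\
d(\mathcal{F};\mathcal{W}_{r,n}):=\sup_{\psi\in\mathcal{W}_{r,n}}\ \inf_{f\in\mathcal{F}}\|f-\psi\|_\infty .
\end{gather*}
A class of neural networks with activation $\sigma$ and widths $(h_1,\dots,h_{L+1})$ consists of fully connected networks
\[
x\mapsto W^L\sigma\bigl(\cdots\sigma(W^1x+b^1)\cdots\bigr)+b^L,\qquad W^i\in\R^{h_{i+1}\times h_i},\quad b^i\in\R^{h_{i+1}},
\]
possibly subject to constraints. Its number of parameters is $\sum_{i=1}^L h_{i+1}(h_i+1)$.

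Given classes $\mathcal{B}$ and $\mathcal{T}$ with $p$ outputs, $\FD$ is the set of functions \eqref{eq:don} with $\beta\in\mathcal{B}$ and $\tau\in\mathcal{T}$. Both nets may depend on the target. We write $\NT$ for the number of parameters of $\mathcal{T}$. All results below hold whether $\tau_0$ is free or fixed at zero.

\begin{definition}[Universal activation; \citealp{galanti2020}]
An activation $\sigma$ is universal if, for all $r$ and $n$, the error $d(\mathcal{F};\mathcal{W}_{r,n})\le\epsilon$ is attained by a class $\mathcal{F}$ of networks with activation $\sigma$ and $O(\epsilon^{-n/r})$ parameters.
\end{definition}

\subsection{Lower bound for the complexity of the trunk net}
The result to be proved is Theorem 2 of \citet{lee2023}.

\begin{theorem}[Complexity of DeepONet]\label{thm:main}
Assume that
\begin{enumerate}
\item[(i)] $\sigma\in C^r(\R)$ is universal, and $\sigma$ and $\sigma'$ are bounded;
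\item[(ii)] $\|\beta\|_r^s\le l_1$ for every $\beta\in\mathcal{B}$;
\item[(iii)] no non-constant member of $\mathcal{W}_{r,n}$ is a neural network with activation $\sigma$.
\end{enumerate}
If $d(\FD;\WW)\le\epsilon$, then $\NT=\Omega(\epsilon^{-d_y/r})$.
\end{theorem}

Our proof goes through the following bound, which assumes none of (i)--(iii).

\begin{theorem}[Unconditional bound]\label{thm:rank}
There is $c>0$, depending only on $k$ and $r$, such that for every activation, all classes $\mathcal{B}$ and $\mathcal{T}$, and every $\epsilon>0$, the inequality $d(\FD;\WW)\le\epsilon$ implies
\[
p+1\ge (c/\epsilon)^{k/r}\qquad\text{and}\qquad \NT\ge\tfrac12\,(c/\epsilon)^{2k/r}.
\]
\end{theorem}

The idea is to test the DeepONet on a wave with phase $2\pi\nu(z_1y_1+\dots+z_ky_k)$ and amplitude of order $\nu^{-r}$. This wave lies in $\WW$, and its samples form a multiple of an orthogonal matrix of order $\nu^k$. Approximating it therefore takes rank of order $\nu^k$ (Lemma~\ref{lem:rank}). By \eqref{eq:don} and \eqref{eq:last}, both dimensions of the last weight matrix must be that large. Appendix~\ref{app:main} gives the proofs of both theorems.

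Theorem~\ref{thm:rank} implies the conclusion of Theorem~\ref{thm:main} when $d_y\le 2m$. This includes every experiment of \citet{lee2023}, where $d_y\le3$ and there are tens of sensors or more. For $d_y\le m$ the bound on $p$ already suffices, and it applies to any trunk architecture, for example one that is sparse or ends with an activation.

\subsection{The case of few sensors}
For $d_y>2m$, Theorem~\ref{thm:main} is true only vacuously. Under (i), a suitably scaled neuron is a non-constant member of $\mathcal{W}_{r,n}$, so (iii) fails. This conflict is present in all dimensions, and Theorem~\ref{thm:rank} shows that it is harmless for $d_y\le2m$. The next theorem shows that for $d_y>2m$ no proof can do without (iii).

\begin{theorem}[Sharpness]\label{thm:example}
There is an activation $\sigma\in C^\infty(\R)$ satisfying (i) with the following property. For all $m$, $d_y$, $r$, $l_1>0$ and $\epsilon\in(0,1]$, there are classes $\mathcal{B}$ and $\mathcal{T}$ such that (ii) holds, $d(\FD;\WW)\le\epsilon$, and $\NT=O(\epsilon^{-2k/r})$. In particular, $\NT=o(\epsilon^{-d_y/r})$ if $d_y>2m$.
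\end{theorem}

In the original proof, (iii) serves only to invoke the theorem of \citet{galanti2020}, whose argument passes through a continuous selection of parameters. Assuming such a selection for the trunk alone gives the original rate in every dimension. Unlike (iii), this assumption can be met. It holds, for instance, when one trunk net serves all targets. We write $\tau(\cdot;\theta)$ for the trunk net with parameters $\theta\in\R^{\NT}$.

\begin{theorem}[Continuous selection]\label{thm:cont}
Let $\sigma$ be continuous, and let $S:\WW\to\R^{\NT}$ be continuous in the supremum norm. Suppose that every $\psi\in\WW$ is within $\epsilon$, in that norm, of a function $\tau_0+\langle\beta(z),\tau(y;S(\psi))\rangle$, where $\tau_0$ and $\beta$ may depend on $\psi$ in any way. Then $\NT\ge c\,\epsilon^{-d_y/r}$, with $c>0$ depending only on $d_y$ and $r$.
\end{theorem}

Theorems~\ref{thm:example} and~\ref{thm:cont} are proved in Appendix~\ref{app:few}. Neither is used in the proof of Theorem~\ref{thm:main}.

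\section{Conclusion and discussion}
The lower bound for the trunk net follows from the rank of a DeepONet. Among bounds valid for every activation, the exact order is $\epsilon^{-2\min(m,d_y)/r}$. For $d_y\le m$ this is the square of the size $\epsilon^{-d_y/r}$ that \citet{lee2023} quote for the target network of HyperDeepONet. We have not re-examined that upper bound.

The example in Theorem~\ref{thm:example} uses an artificial activation and large weights, so it does not settle the case $d_y>2m$ for a specific activation such as $\tanh$. The rank argument also does not extend to variants in which the input function enters the first layer of the trunk net.

\begin{thebibliography}{99}
\bibitem[Babayev(1997)]{babayev1997}
M.-B. Babayev. Approximation to the Sobolev classes $W_q^r$ of functions of several variables by bilinear forms in $L_p$ for $2\le q\le p\le\infty$. \emph{Math. Notes}, 62(1):15--29, 1997.

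\bibitem[Borsuk(1933)]{borsuk1933}
K. Borsuk. Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are. \emph{Fund. Math.}, 20:177--190, 1933.

\bibitem[Bracewell(1983)]{bracewell1983}
R. N. Bracewell. Discrete Hartley transform. \emph{J. Opt. Soc. Am.}, 73:1832--1835, 1983.

\bibitem[DeVore et~al.(1989)]{devore1989}
R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem[Eckart and Young(1936)]{eckart1936}
C. Eckart and G. Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Galanti and Wolf(2020)]{galanti2020}
T. Galanti and L. Wolf. On the modularity of hypernetworks. In \emph{NeurIPS}, 2020. arXiv:2002.10006.

\bibitem[Griebel and Harbrecht(2014)]{griebel2014}
M. Griebel and H. Harbrecht. Approximation of bi-variate functions: singular value decomposition versus sparse grids. \emph{IMA J. Numer. Anal.}, 34:28--54, 2014.

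\bibitem[Kolmogorov(1957)]{kolmogorov1957}
A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

\bibitem[Lanthaler et~al.(2022)]{lanthaler2022}
S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6(1), 2022. arXiv:2102.09618.

\bibitem[Lee et~al.(2023)]{lee2023}
J. Y. Lee, S. W. Cho, and H. J. Hwang. HyperDeepONet: learning operator with complex target function space using the limited resources via hypernetwork. In \emph{ICLR}, 2023. arXiv:2312.15949.

\bibitem[Lokam(2001)]{lokam2001}
S. V. Lokam. Spectral methods for matrix rigidity with applications to size--depth trade-offs and communication complexity. \emph{J. Comput. System Sci.}, 63:449--473, 2001.

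\bibitem[Lu et~al.(2021)]{lu2021}
L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.

\bibitem[Maiorov and Pinkus(1999)]{maiorov1999}
V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.

\bibitem[Mukherjee and Roy(2024)]{mukherjee2024}
A. Mukherjee and A. Roy. Size lowerbounds for deep operator networks. \emph{Trans. Mach. Learn. Res.}, 2024. arXiv:2308.06338.

\bibitem[Schmidt(1907)]{schmidt1907}
E. Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. \emph{Math. Ann.}, 63:433--476, 1907.

\bibitem[Temlyakov(1989)]{temlyakov1989}
V. N. Temlyakov. Estimates of the best bilinear approximations of functions of two variables and some of their applications. \emph{Math. USSR-Sb.}, 62(1):95--109, 1989.

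\bibitem[Zhao and Li(2026)]{zhao2026}
Z. Zhao and S. Li. Low-interaction-rank learning: unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:rank} on DeepONet complexity}\label{app:main}
The following lemma supplies a smooth target that is far from every function of low rank.

\begin{lemma}\label{lem:rank}
There is $c=c(k,r)>0$ such that, for each integer $q\ge1$, some $\psi\in\WW$ satisfies $\|\psi-f\|_\infty\ge c\,q^{-r/k}$ for all $f$ of rank at most $q$.
\end{lemma}

\begin{proof}
Let $\nu=\lceil(2q)^{1/k}\rceil\le4q^{1/k}$ and $K=\nu^k\ge2q$. With $\cas t:=\cos t+\sin t$, put
\[
\psi(z,y)=\delta\,\cas\bigl(2\pi\nu(z_1y_1+\dots+z_ky_k)\bigr).
\]
Each differentiation produces at most one factor $\nu$, so $\|\psi\|_r^s\le C\nu^r\delta$ with $C=C(k,r)$. We take $\delta=1/(C\nu^r)$, so that $\psi\in\WW$.

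For $i,j\in\{0,\dots,\nu-1\}^k$, sample $\psi/\delta$ and $f/\delta$ at $z=i/\nu$ and $y=j/\nu$, with any remaining coordinates set to zero. This gives $K\times K$ matrices $H$ and $A$, where $H_{ij}=\cas(2\pi\, i\cdot j/\nu)$ and $\operatorname{rank}A\le q$. Since $\cas a\,\cas b=\cos(a-b)+\sin(a+b)$,
\[
(H^\top H)_{jj'}=\sum_i\cos\frac{2\pi\, i\cdot(j-j')}{\nu}+\sum_i\sin\frac{2\pi\, i\cdot(j+j')}{\nu}=K\,\mathbf{1}_{j=j'} .
\]
Here we used that the geometric sum $\sum_i\exp(2\pi\sqrt{-1}\;i\cdot l/\nu)$ equals $K$ for $l\in\nu\mathbb{Z}^k$ and $0$ for all other $l\in\mathbb{Z}^k$.

Let $v_1,\dots,v_s$ be an orthonormal basis of $\ker A$, so that $s\ge K-q\ge K/2$. Bessel's inequality, applied to each row of $H-A$, gives
\[
\frac{K^2}{2}\le sK=\sum_{t=1}^s\|Hv_t\|_2^2=\sum_{t=1}^s\|(H-A)v_t\|_2^2\le\sum_{i,j}(H_{ij}-A_{ij})^2\le\frac{K^2}{\delta^2}\,\|\psi-f\|_\infty^2 .
\]
Hence $\|\psi-f\|_\infty\ge\delta/\sqrt2\ge q^{-r/k}/(\sqrt2\,4^rC)$.
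\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
By \eqref{eq:don} and \eqref{eq:last}, every member of $\FD$ has rank at most $q=\min(p,w)+1$. Lemma~\ref{lem:rank} gives $\epsilon\ge c\,q^{-r/k}$, so $p+1\ge q\ge(c/\epsilon)^{k/r}$. The last trunk layer alone has $p(w+1)\ge q^2/2$ parameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\NT\ge1$, we may assume $\epsilon\le1$. If $d_y\le2m$, then $2k\ge d_y$, and Theorem~\ref{thm:rank} gives the claim.

If $d_y>2m$, we use (i) and (iii). A universal activation is not constant, so $g(x)=\sigma(x_1+b)$ is non-constant on $[-1,1]^n$ for some $b$. As $\sigma\in C^r(\R)$, the one-neuron network $g/\|g\|_r^s$ is a non-constant member of $\mathcal{W}_{r,n}$. This contradicts (iii), so the implication holds in this case too.
\end{proof}

\section{On the case of few sensors}\label{app:few}
\subsection{Proof of Theorem \ref{thm:example} on sharpness}
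We use the superposition theorem of \citet{kolmogorov1957}: every $g\in C([-1,1]^n)$ can be written as
\[
g(x)=\sum_{i=1}^{2n+1}g_i\Bigl(\sum_{j=1}^n\phi_{ij}(x_j)\Bigr)
\]
with continuous functions $g_i$ and $\phi_{ij}$ of one variable. For $n=1$ this is trivial.

\begin{proof}[Proof of Theorem \ref{thm:example}]
First we construct the activation. List the polynomials with rational coefficients as $P_1,P_2,\dots$. Fix a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Choose $a_j>0$ so that $a_j\chi P_j$ and its derivative are bounded by $1$, and set
\[
\sigma(t)=\sum_{j\ge1}a_j\,(\chi P_j)(t-4j).
\]
The summands are supported in the disjoint intervals $(4j-2,4j+2)$, so $\sigma$ is smooth and $\sigma,\sigma'$ are bounded. On $[-1,1]$ we have $P_j(t)=\sigma(t+4j)/a_j$. By the Weierstrass theorem, every continuous function on a compact interval is thus a uniform limit of single neurons $t\mapsto a\,\sigma(bt+b')$.

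In Kolmogorov's formula, approximate each $g_i$ by a neuron on the range of its argument. These neurons are Lipschitz on $\R$, so we may then approximate each $\phi_{ij}$ by a neuron as well. Hence the class with widths $(n,n(2n+1),2n+1,1)$ is dense in $C([-1,1]^n)$, and $\sigma$ is universal. Placing $p$ copies side by side shows that the class $\mathcal{F}_{n,p}$ with widths $(n,pn(2n+1),p(2n+1),p)$ is dense in $C([-1,1]^n;\R^p)$. It has $O(p^2)$ parameters.

Next we separate the variables. Suppose that $k=m$; otherwise exchange $z$ and $y$ in this paragraph. Let $\nu=\lceil\epsilon^{-1/r}\rceil$, and let $\lambda_\xi$ be the tensor-product hat functions at the nodes $\xi$ of the grid of mesh $1/\nu$ in $[-1,1]^m$. They are non-negative, sum to $1$, and vanish unless $\|z-\xi\|_\infty\le1/\nu$. For $\psi\in\WW$, Taylor's theorem in $z$ gives
\[
\Bigl|\psi(z,y)-\sum_\xi\sum_{|\alpha|<r}\lambda_\xi(z)\frac{(z-\xi)^\alpha}{\alpha!}\,D_z^\alpha\psi(\xi,y)\Bigr|\le\nu^{-r}\le\epsilon .
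\]
The double sum consists of $p=O(\epsilon^{-k/r})$ products of a continuous function of $z$ and a continuous function of $y$, and $p$ does not depend on $\psi$.

By density, this sum is a uniform limit of functions $\langle\beta(z),\tau(y)\rangle$ with $\beta\in\mathcal{F}_{m,p}$ and $\tau\in\mathcal{F}_{d_y,p}$. Multiplying the last layer of $\beta$ by a small $t>0$ and that of $\tau$ by $1/t$ preserves the inner product and makes $\|\beta\|_r^s\le l_1$. So $\mathcal{B}=\{\beta\in\mathcal{F}_{m,p}:\|\beta\|_r^s\le l_1\}$ and $\mathcal{T}=\mathcal{F}_{d_y,p}$ have the required properties.
\end{proof}

\citet{lee2023} also take over from \citet{galanti2020} the assumption that adding a neuron strictly improves the approximation of every target outside the class (their Assumption 1). We never use it. It would not give the case $d_y>2m$ any content either, because it fails for every $\sigma$ when $n\ge2$. Indeed, take $\psi\in\mathcal{W}_{r,n}$ with $\psi(0)=\|\psi\|_\infty=\delta>0$ and $\psi=-\delta$ on the boundary of the cube. Every network with widths $(n,1,1,1)$ or $(n,1,2,1)$ is constant on some line through the origin, and both classes contain $0$. Thus $\psi$ is at distance exactly $\delta$ from both.

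\subsection{Proof of Theorem \ref{thm:cont} on continuous selection}
We use the Borsuk--Ulam theorem \citep{borsuk1933}: if $M<K$, then every continuous map $\Phi$ from the unit sphere of a norm on $\R^K$ to $\R^M$ satisfies $\Phi(a)=\Phi(-a)$ for some $a$.

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Write $N=\NT$, and note that $p\le N$. Let $\nu=\lceil(4N)^{1/d_y}\rceil\le8N^{1/d_y}$ and $K=\nu^{d_y}>N+p+1$. Index the coordinates of $\R^K$ by $j\in\{0,\dots,\nu-1\}^{d_y}$. Fix a smooth $\phi$ supported in $(-\frac12,\frac12)^{d_y}$ with $\phi(0)=1$, and put $\delta=1/(\nu^r\|\phi\|_r^s)$. For $a\in\R^K$ with $\|a\|_1=1$, define
\[
\psi_a(z,y)=\delta\sum_j t_j\,\phi(\nu y-j),\qquad t_j=\max\{-1,\min\{1,2Ka_j\}\}.
\]
The summands have disjoint supports, so $\psi_a\in\WW$. Moreover $a_jt_j\ge|a_j|-1/(2K)$, and therefore
\begin{equation}\label{eq:corr}
\sum_j a_j\,\psi_a(0,j/\nu)=\delta\sum_j a_jt_j\ge\delta/2 .
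\end{equation}

Apply the Borsuk--Ulam theorem to the continuous map
\[
\Phi(a)=\Bigl(S(\psi_a),\ \sum_j a_j\,\tau\bigl(j/\nu;S(\psi_a)\bigr),\ \sum_j a_j\Bigr)\in\R^{N+p+1}.
\]
At a point with $\Phi(a)=\Phi(-a)$, the first component gives $S(\psi_a)=S(\psi_{-a})$. The other two components then equal their own negatives, so they vanish. Consequently the assumed approximant $f(z,y)=\tau_0+\langle\beta(z),\tau(y;S(\psi_a))\rangle$ of $\psi_a$ satisfies $\sum_ja_jf(0,j/\nu)=0$. With \eqref{eq:corr}, this yields
\[
\epsilon\ge\sum_j a_j\,(\psi_a-f)(0,j/\nu)\ge\frac{\delta}{2}\ge\frac{N^{-r/d_y}}{2\cdot8^r\,\|\phi\|_r^s}.
\]
Solving for $N$ completes the proof.
\end{proof}

\end{document}
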